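# A gap-free dual with linear complexity parameter for semidefinite optimization with rational data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramana's gap-free dual of a semidefinite optimization problem of order $n$ has a complexity parameter of order $n^2$ in the worst case, even in the Siegel cone form given by Pólik and Terlaky. For rational constraint data we construct, in polynomial time, a dual over a homogeneous cone with complexity parameter $4n+14$ that is gap-free whenever the primal problem is feasible. Among duals in which the primal objective enters only the right-hand side, this is optimal up to a constant factor. The main tool is a single Siegel cone of rank three that evaluates an arbitrary arithmetic circuit up to positive scaling. As a consequence, exact feasibility over homogeneous cones of rank three is PosSLP-hard.

*Key words:* gap-free duals, Ramana dual, semidefinite optimization, complexity parameter, Siegel cone, arithmetic circuits

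## 1. Introduction

Ramana [15] gave a dual for semidefinite optimization (SDP) that is written directly from the data and needs no constraint qualification. For matrices of order $n$ and $m$ variables it encodes up to $k=\min\{n,m\}$ regularization steps [3, 16], and its complexity parameter is $2nk+n$. Pólik and Terlaky [13] lowered this to $(n+1)k+n$ by using Siegel cones. They asked for an explicitly formed gap-free dual with the lowest possible parameter.

Later treatments [9, 12] simplify Ramana's derivation, but they still spend separate semidefinite blocks on each step, as does the sums of squares dual of Klep and Schweighofer [7]. The strong dual of Liu and Pataki [8] is small, but it requires a reformulation that has to be computed first. For second-order cone optimization, Hu [6] recently gave an exact dual that uses only Lorentz cones.

In this paper we remove the factor $k$ when the constraint data are rational. Our dual is constructed in polynomial time and has complexity parameter $4n+14$ (Theorem 4.5). For duals in which the primal objective enters only the right-hand side, as it does in ours, the worst-case parameter is at least $n$ (Proposition 2.2). For real data the same dual is gap-free once an integer $N$ is large enough. This integer affects only the dimension, but we can bound it in advance only for rational data.

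The new dual does not encode the regularization steps. We show that the minimal face can be recovered from one integer, its rank, and we let the constraints of the dual compute this integer exactly. The computation needs long chains of multiplications, and these fit into a single Siegel cone of rank three. This also shows that exact feasibility is PosSLP-hard for cones with complexity parameter three (Theorem 3.4).

### 1.1. Notations

We write $\mathbb S^n$ for the symmetric matrices of order $n$ and $\mathbb S^n_+$ for the positive semidefinite ones. The scalar product of matrices is $X\bullet Y=\operatorname{Tr}(X^TY)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The column space of $U$ is $\mathcal R(U)$, the vector of its entries is $\operatorname{vec}U$, and $e_i$ is the $i$th unit vector. Cones denoted by $\mathcal K$ are closed, convex, pointed and solid.

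## 2. Gap-free duals for SDP

Given $A_1,\dots,A_m,C\in\mathbb S^n$ and $b\in\mathbb R^m$, consider

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{P}$$

We call a minimization problem a *gap-free dual* of (P) if, whenever (P) is feasible, the two optimal values agree and the dual value is attained when it is finite.

### 2.1. Duality on the minimal face

Let $\mathcal L=\operatorname{span}\{C,A_1,\dots,A_m\}$, and fix a matrix $S_0$ of maximal rank in $\mathcal L\cap\mathbb S^n_+$. Put

$$\rho=\operatorname{rank}S_0,\qquad R=\mathcal R(S_0),$$

and let $\Pi$ be the orthogonal projector onto $R$. Every $S\in\mathcal L\cap\mathbb S^n_+$ has $\mathcal R(S)\subseteq R$, since otherwise $S+S_0$ would have larger rank. The next lemma describes the regularized dual of [3, 16].

**Lemma 2.1.** *The following problem is a gap-free dual of* (P):

$$\min\big\{C\bullet(X+Z):\ A_i\bullet(X+Z)=b_i\ (1\le i\le m),\ X\succeq0,\ \mathcal R(Z)\subseteq R^\perp\big\}.\tag{1}$$

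*Here $Z\in\mathbb R^{n\times n}$ need not be symmetric.*

*Proof.* Feasible solutions of (P) and (1) satisfy $SZ=0$. Hence $C\bullet(X+Z)-b^Ty=S\bullet X\ge0$.

Let $S_1$ be a feasible slack of (P). For large $s$, a positive multiple of $S_0+sS_1$ is a feasible slack with column space $R$. Thus (P) is a problem over the face $\{S\succeq0:\mathcal R(S)\subseteq R\}$, with a feasible point in the relative interior of this face. If its value is finite, Slater's theorem gives $X'\in\mathbb S^n$ such that $\Pi X'\Pi\succeq0$, $A_i\bullet X'=b_i$, and $C\bullet X'$ equals this value. Take $X=\Pi X'\Pi$ and $Z=(I-\Pi)X'(I+\Pi)$. The symmetric part of $X+Z$ is then $X'$. ∎

Problem (1) is not explicit, because $R$ is not known.

### 2.2. The complexity of a gap-free dual

A *conic problem over $\mathcal K$* has a linear objective, linear equations, and the requirement that an affine image of the variables lies in $\mathcal K$. Its *complexity parameter* $\vartheta(\mathcal K)$ is the infimum of the parameters of logarithmically homogeneous self-concordant barriers for $\mathcal K$. The iteration bounds of interior point methods are proportional to $\sqrt\vartheta$, see [11].

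The following bound is a variant of the argument in [11, Proposition 2.3.6].

**Proposition 2.2.** *Let $m=n$, $A_i=e_ie_i^T$ and $C=0$. Suppose that a conic problem over a fixed cone $\mathcal K$ is a gap-free dual of* (P) *for every rational $b$, and that $b$ enters its constraints affinely and only through the right-hand side. Then $\vartheta(\mathcal K)\ge n$.*

*Proof.* The value of (P) is $0$ if $b\ge0$, and $+\infty$ otherwise. So the dual is feasible exactly when $b\ge0$. Take a feasible solution for $b=e_i$, and let $h_i\in\mathcal K$ be its conic part.

Suppose that $\mathcal K$ has a barrier $\Phi$ with parameter $\vartheta<n$. Then $n\ge2$. For $x\in\operatorname{int}\mathcal K$ put $g=-\nabla\Phi(x)$. We use three standard facts [11, Chapter 2]: $g^Tx=\vartheta$; the local norm of any $h\in\mathcal K$ is at most $g^Th$; and the local unit ball around $x$ lies in $\mathcal K$.

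Apply these at $x=\sum_jh_j+\delta e$, where $e\in\operatorname{int}\mathcal K$ and $\delta>0$. Some $i$ has $g^Th_i\le\vartheta/n$, so $x-(n/\vartheta)h_i\in\mathcal K$. Letting $\delta\to0$ along a sequence with the same $i$, we get

$$\sum_{j\ne i}h_j-\sigma h_i\in\mathcal K$$

for some rational $\sigma\in(0,1)$. After division by $n-1-\sigma$ this is an affine combination. The same combination of the feasible solutions is feasible for a vector $b$ with $b_i<0$, a contradiction. ∎

## 3. A different look at the Siegel cone

### 3.1. Two homogeneous cones

A cone is *homogeneous* if its linear automorphisms act transitively on its interior. Let $B$ be a symmetric bilinear map with $B(u,u)\in\mathcal K\setminus\{0\}$ for all $u\ne0$. The *Siegel cone* of $\mathcal K$ and $B$ is

$$\operatorname{SC}(\mathcal K,B)=\{(x,u,t):\ x\in\mathcal K,\ t\ge0,\ tx-B(u,u)\in\mathcal K\}.$$

**Theorem 3.1** (Vinberg [19]; Güler and Tunçel [5]). *Suppose that a group of automorphisms acts transitively on $\operatorname{int}\mathcal K$, and that each $g$ in this group has a linear map $\tilde g$ with $g(B(u,u))=B(\tilde gu,\tilde gu)$ for all $u$. Then $\operatorname{SC}(\mathcal K,B)$ is homogeneous and its rank is one more than that of $\mathcal K$. The complexity parameter of a homogeneous cone equals its rank, and the rank is additive over direct products.*

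We use two instances. The first is the cone of [13], with rectangular $U$:

$$\mathcal S_{n,p}=\{(X,U,t)\in\mathbb S^n_+\times\mathbb R^{n\times p}\times\mathbb R_+:\ tX\succeq UU^T\}.$$

The maps $X\mapsto GXG^T$, $U\mapsto GU$ with $G$ invertible show that it is homogeneous of rank $n+1$. We need only the following property:

$$(X,U,t)\in\mathcal S_{n,p}\text{ for some }t\iff X\succeq0\text{ and }\mathcal R(U)\subseteq\mathcal R(X).\tag{2}$$

The second is one of Vinberg's cones of rank three. Start from the Lorentz cone

$$\mathbb L^p=\{(\alpha,z,\beta)\in\mathbb R_+\times\mathbb R^p\times\mathbb R_+:\ \|z\|^2\le\alpha\beta\},$$

which has rank two. For $u=(v,W)\in\mathbb R^q\times\mathbb R^{p\times q}$ define

$$B(u,u)=(\|v\|^2,\ Wv,\ \|W\|^2),\qquad \mathcal M_{p,q}=\operatorname{SC}(\mathbb L^p,B).$$

For $s_1,s_2>0$ and $a\in\mathbb R^p$ let

$$\begin{aligned}
g(\alpha,z,\beta)&=\big(s_1^2\alpha,\ s_1(s_2z+\alpha a),\ s_2^2\beta+2s_2a^Tz+\alpha\|a\|^2\big),\\
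\tilde g(v,W)&=(s_1v,\ s_2W+av^T).
\end{aligned}$$

The map $g$ multiplies $\alpha\beta-\|z\|^2$ by $s_1^2s_2^2$ and is an automorphism of $\mathbb L^p$. The points $g(1,0,1)$ fill the interior of $\mathbb L^p$, and expansion gives $g(B(u,u))=B(\tilde gu,\tilde gu)$. So $\mathcal M_{p,q}$ is homogeneous of rank three for all $p$ and $q$.

Written out, the constraint $((\alpha,z,\beta),(v,W),1)\in\mathcal M_{p,q}$ says that

$$\alpha\ge\|v\|^2,\qquad\beta\ge\|W\|^2,\qquad\|z-Wv\|^2\le(\alpha-\|v\|^2)(\beta-\|W\|^2).\tag{3}$$

### 3.2. Products as conic constraints

Let $\alpha,v,W,z$ be affine expressions in the variables of a problem. We write

$$[\,z=Wv\,]_{\alpha,\,v}$$

for the conic constraint (3), in which $\beta$ is a new free variable. Any finite list of equations that are linear in $v$, with coefficients and right-hand sides affine in the variables, can be written as $z=Wv$. The next lemma is immediate from (3).

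**Lemma 3.2.** *The constraint $[\,z=Wv\,]_{\alpha,v}$ implies $\alpha\ge\|v\|^2$. If $\alpha=\|v\|^2$, it is equivalent to $z=Wv$.*

So once the other constraints force $\alpha\le\|v\|^2$, we may multiply any number of variables by the entries of $v$, at a total cost of three.

We also need a linear section of $\mathcal M_{q^2,q}$. The matrix $W=v\otimes I_q$ satisfies $Wv=\operatorname{vec}(vv^T)$ and $\|W\|^2=q\|v\|^2$. Put

$$\mathcal O_q=\big\{(t,v,Y):\ \big((t,\operatorname{vec}Y,qt),\,(v,v\otimes I_q),\,t\big)\in\mathcal M_{q^2,q}\big\}.$$

Every nonzero point of this cone has $t>0$, and by (3)

$$(1,v,Y)\in\mathcal O_q\iff\|Y-vv^T\|\le\sqrt q\,(1-\|v\|^2).\tag{4}$$

### 3.3. Arithmetic in a cone of rank three

Semidefinite constraints can express repeated squaring (Khachiyan's example, see [15]) and general arithmetic circuits (Tarasov and Vyalyi [18]). These constructions spend a cone on each multiplication. We now use one cone for the whole computation. The values will be stored in a projector of rank one, because the norm of such a matrix is known even when its entries are not.

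Index the rows and columns of $d\times d$ matrices by $0,\dots,d-1$. Let $Q_1,\dots,Q_{d-1}$ be matrices with $\|Q_i\|\le2$, where $Q_i$ vanishes outside its rows and columns $0,\dots,i-1$. For real $\theta$ define $x=x(\theta)\in\mathbb R^d$ by the recursion

$$x_0=1,\qquad x_i=\theta\,x^TQ_ix\quad(i\ge1).\tag{5}$$

Put $\eta=1/(8(d+1)^2)$. Since $\|x(\theta)\|\ge1$, the intermediate value theorem gives a $\theta\in(0,\eta]$ with $\theta\|x(\theta)\|^2=\eta$. Fix this $\theta$, and let

$$P^*=\frac{xx^T}{\|x\|^2},\qquad v^*=\operatorname{vec}P^*,\qquad Y^*=v^*v^{*T}.$$

Note that $\|v^*\|=1$.

Take variables $P\in\mathbb S^d$ and $Y\in\mathbb R^{d^2\times d^2}$, and write $v=\operatorname{vec}P$. The rows and columns of $Y$ are indexed by pairs. Consider the linear equations

$$\operatorname{Tr}P=1,\qquad P_{il}=\eta\sum_{j,k}(Q_i)_{jk}\,Y_{jk,\,0l}\quad(1\le i<d,\ 0\le l<d).\tag{6}$$

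**Lemma 3.3.** *The pair $(P^*,Y^*)$ solves* (6). *It is the only solution of* (6) *with*

$$\|P\|\le1,\qquad\|Y-vv^T\|\le(2d+1)\|P-P^*\|.\tag{7}$$

*In particular, it is the unique solution of* (6) *with $(1,v,Y)\in\mathcal O_{d^2}$.*

*Proof.* We have $\eta\,Q_i\bullet P^*=\theta x^TQ_ix=x_i$ and $x_iP^*_{0l}=P^*_{il}$. So $(P^*,Y^*)$ solves (6).

Let $(P,Y)$ satisfy (6) and (7). Put $\Delta=P-P^*$ and $\delta=\|\Delta\|$, and let $\Delta'$ consist of rows $1,\dots,d-1$ of $\Delta$. Since $\|v\|\le1=\|v^*\|$, we have $\|vv^T-Y^*\|\le2\delta$, and hence $\|Y-Y^*\|\le(2d+3)\delta$. By (6) and the Cauchy–Schwarz inequality,

$$\|\Delta'\|\le2\eta\sqrt d\,\|Y-Y^*\|\le2\eta\sqrt d\,(2d+3)\,\delta.$$

The matrix $\Delta$ is symmetric and has trace zero. Thus $\sum_{l\ge1}\Delta_{0l}^2\le\|\Delta'\|^2$ and $\Delta_{00}^2\le(d-1)\|\Delta'\|^2$. It follows that

$$\delta\le\sqrt{d+1}\,\|\Delta'\|\le\frac{2d+3}{4(d+1)}\,\delta.$$

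So $\delta=0$, and then $Y=Y^*$.

Finally, $(1,v^*,Y^*)\in\mathcal O_{d^2}$ by (4). Conversely, (4) implies $\|v\|\le1$ and

$$1-\|v\|^2\le2(1-\|v\|)\le2\delta,\tag{8}$$

so it implies (7). ∎

For $Q_i=e_{i-1}e_{i-1}^T$, recursion (5) gives $\theta x_i=\theta^{2^i}$. In this case we call (6), together with $(1,v,Y)\in\mathcal O_{d^2}$, the *squaring system of length $d$*. It has complexity parameter three, and its unique solution satisfies

$$a_i:=\eta P_{0i}=\theta^{2^i}\quad(0\le i<d),\qquad 0<\theta<\tfrac12.\tag{9}$$

Recall the problem PosSLP [1]. The input is a program $g_0=1$, $g_k=g_{k'}\circ g_{k''}$ for $1\le k\le s$, where $k',k''<k$ and $\circ\in\{+,-,\times\}$. The question is whether the integer $g_s$ is positive.

**Theorem 3.4.** *PosSLP reduces in polynomial time to the problem of deciding whether a rational affine subspace meets a single cone $\mathcal M_{p,q}$.*

*Proof.* After subtracting $1$ from the output, the question becomes whether $g_s\ge0$. Use coordinates $x^k_j$ for $0\le j\le k\le s$, ordered by $k$. Set $x^0_0=1$ and

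$$x^k_j=\theta x^{k-1}_0x^{k-1}_j\ \ (j<k),\qquad
x^k_k=\begin{cases}\theta\,x^{k-1}_{k'}x^{k-1}_{k''}&\text{if }\circ\text{ is }\times,\\[2pt] \theta\,x^{k-1}_0\big(x^{k-1}_{k'}\pm x^{k-1}_{k''}\big)&\text{if }\circ\text{ is }\pm.\end{cases}$$

This has the form (5) with $d=O(s^2)$. By induction $x^k_j=\theta^{2^k-1}g_j$. So $P^*_{0,d-1}$ has the same sign as $g_s$.

Impose (6), and impose (3) with

$$\alpha=1,\qquad W=v\otimes I_{d^2},\qquad z=\operatorname{vec}Y,\qquad\beta=d^2+P_{0,d-1}.$$

These conditions describe the intersection of $\mathcal M_{d^4,d^2}$ with a rational affine subspace. If $g_s\ge0$, then $(P^*,Y^*)$ is feasible.

Suppose that $g_s<0$ and that $(P,Y)$ is feasible. With $\delta=\|P-P^*\|$ we have $P_{0,d-1}\le\delta$. By (3) we have $\|v\|\le1$, and (8) gives

$$\|Y-vv^T\|^2\le2\delta\,(2d^2\delta+\delta)\le(2d+1)^2\delta^2.$$

Lemma 3.3 now yields $P=P^*$. But then $\beta-\|W\|^2=P^*_{0,d-1}<0$, contrary to (3). ∎

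In contrast, semidefinite feasibility is decidable in polynomial time for every fixed order [14]. So is feasibility over a single cone $\mathbb L^p$, where least squares reduces the question to a quadratic inequality in one variable.

## 4. The new dual

### 4.1. The dual when the rank is known

Introduce variables $V,T,Z\in\mathbb R^{n\times n}$ and $y_0,\dots,y_m,t,r\in\mathbb R$, subject to

$$\Big(y_0C+\sum_{i=1}^my_iA_i,\ I-V,\ t\Big)\in\mathcal S_{n,n},\qquad[\,Z=VT\,]_{n-r,\ \operatorname{vec}V}.\tag{10}$$

**Lemma 4.1.** *Every solution of* (10) *with $r\ge\rho$ has $\mathcal R(Z)\subseteq R^\perp$. Conversely, every such $Z$ occurs in a solution with $r=\rho$.*

*Proof.* By (2) the columns of $I-V$ lie in $R$. Therefore $V=(I-\Pi)+\Pi V$, and

$$\|V\|^2=n-\rho+\|\Pi V\|^2.$$

Lemma 3.2 gives $\|V\|^2\le n-r\le n-\rho$. Hence $V=I-\Pi$ and $\|V\|^2=n-r$. Using Lemma 3.2 again, $Z=(I-\Pi)T$.

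For the converse, choose $y_0,\dots,y_m$ to represent $S_0$, and take $V=I-\Pi$ and $T=Z$. ∎

If the integer $\rho$ is supplied, we can replace the last constraint of (1) by (10) with $r=\rho$. This gives a gap-free dual with complexity parameter $2n+4$, for arbitrary real data. It remains to enforce $r\ge\rho$ without knowing $\rho$, while still allowing $r=\rho$.

### 4.2. Estimating the rank

That the rank can be read from a point far along a central path is a known idea, see [4, 10]. We need a version in which conic constraints determine the point exactly.

For $\varepsilon>0$, let $S(\varepsilon)$ minimize $\operatorname{Tr}S-\ln\det S$ over the positive definite matrices in $\varepsilon I+\mathcal L$. This function is strictly convex and has compact sublevel sets, and $\varepsilon I$ is feasible. So the minimizer exists and is unique. Among the feasible matrices it is characterized by $S^{-1}-I\in\mathcal L^\perp$.

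**Lemma 4.2.** *The system*

$$S\in\varepsilon I+\mathcal L,\qquad H\in\mathcal L^\perp,\qquad\operatorname{Tr}S+\varepsilon\operatorname{Tr}H=n,\qquad\begin{pmatrix}S&I\\I&I+H\end{pmatrix}\succeq0\tag{11}$$

*has the unique solution $S=S(\varepsilon)$, $H=S^{-1}-I$. At this solution the column space of the block matrix is $\{(Sw,w):w\in\mathbb R^n\}$.*

*Proof.* The first two conditions give $S\bullet(I+H)=\operatorname{Tr}S+\varepsilon\operatorname{Tr}H$. The last condition is equivalent to $S\succ0$ and $I+H\succeq S^{-1}$. Given these three, the third condition says that $S\bullet(I+H-S^{-1})=0$, which means $I+H=S^{-1}$. This is the characterization of $S(\varepsilon)$. The block matrix then maps $(w_1,w_2)$ to $(Sw,w)$ with $w=w_1+S^{-1}w_2$. ∎

For $\tau>0$ define

$$\varphi(\tau)=\operatorname{Tr}\big(S(S+\tau I)^{-1}\big),\quad\text{where }S=S\big(\tau^{2^{n+1}}\big),$$

and put $\gamma=1/(8(n+1))$. We use two published results.

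*Error bound* (Sturm [17]). For a linear subspace $\mathcal L\subseteq\mathbb S^n$, and for $S$ in any bounded subset of $\mathbb S^n_+$,

$$\operatorname{dist}(S,\mathcal L\cap\mathbb S^n_+)=O\big(\operatorname{dist}(S,\mathcal L)^{2^{-n}}\big).$$

*Quantifier elimination* [2, Theorem 14.16]. Let a subset of $\mathbb R$ be defined by an existential formula with $k$ quantified variables, whose polynomials have degree at most four and integer coefficients of at most $\ell$ bits. Then it has a quantifier-free description by integer polynomials whose coefficients have at most $\ell\,2^{O(k)}$ bits.

**Lemma 4.3.** *For all real $A_1,\dots,A_m,C$ there is an integer $N_0\ge0$ such that*

$$|\varphi(\tau)-\rho|<\gamma\qquad\text{whenever }0<\tau\le2^{-2^{N_0}}.$$

*If the entries of these matrices are integers of at most $\ell$ bits, one can take $N_0=c(n^2+m)+\lceil\log_2\ell\rceil$, where $c$ is an absolute integer constant.*

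*Proof.* Write $\varepsilon=\tau^{2^{n+1}}$ and $S=S(\varepsilon)$. If $\rho>0$, then $S^{-1}\bullet S_0=\operatorname{Tr}S_0$, which gives $S\succeq S_0/\operatorname{Tr}S_0$. So the $\rho$ largest eigenvalues of $S$ are bounded away from zero.

From (11) and $\operatorname{Tr}H\ge-n$ we get $\operatorname{Tr}S\le n(1+\varepsilon)$. Also $\operatorname{dist}(S,\mathcal L)\le\varepsilon\sqrt n$. By the error bound, $S$ is within $O(\tau^2)$ of a matrix of rank at most $\rho$ as $\tau\to0$. So its other $n-\rho$ eigenvalues are $O(\tau^2)$. An eigenvalue $\mu$ contributes $\mu/(\mu+\tau)$ to $\varphi(\tau)$. Hence $\varphi(\tau)\to\rho$, which proves the first claim.

For integer data, let $E=\{\tau>0:|\varphi(\tau)-\rho|\ge\gamma\}$. A number $\tau>0$ lies in $E$ exactly when the following system is solvable:

$$\begin{gathered}
\tau_0=\tau,\qquad\tau_{i+1}=\tau_i^2\ \ (0\le i\le n),\qquad S\in\tau_{n+1}I+\mathcal L,\qquad H\in\mathcal L^\perp,\\
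S=UU^T,\qquad S(I+H)=I,\qquad(S+\tau I)G=I,\qquad\gamma^{-2}\big(\operatorname{Tr}(SG)-\rho\big)^2\ge1.
\end{gathered}$$

This formula has $O(n^2+m)$ variables, degree at most four, and coefficients of $O(\ell+\log n)$ bits.

If $E$ is empty, there is nothing to prove. Otherwise $\inf E$ is positive by the first claim, and it is a boundary point of $E$. By quantifier elimination it is a root of a nonzero integer polynomial whose coefficients have at most $\ell'=\ell\,2^{O(n^2+m)}$ bits. Cauchy's bound gives $\inf E>2^{-\ell'-1}$. It suffices to choose $c$ so that $2^{N_0}\ge\ell'+1$. ∎

### 4.3. Rounding the estimate

Lemma 4.1 needs the exact inequality $r\ge\rho$, so an estimate is not enough. One more cone of rank three performs the rounding. Vectors in $\mathbb R^{n+1}$ are indexed by $0,\dots,n$.

**Lemma 4.4.** *Let $\varphi$ be a real number with $|\varphi-\rho|<\gamma$. The system*

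$$\sum_{j=0}^n\lambda_j=1,\qquad\nu_j=(j+\gamma-\varphi)\lambda_j\ \ (0\le j\le n),\qquad\Big(\sum_j\nu_j,\ \nu,\ \operatorname{Diag}\nu\Big)\in\mathcal O_{n+1}$$

*implies $\sum_jj\lambda_j\ge\rho$, and it has a solution with $\lambda=e_\rho$.*

*Proof.* Let $\omega=\rho+\gamma-\varphi$. Then $0<\omega<2\gamma$ and $\nu_j=(j-\rho+\omega)\lambda_j$. For $\lambda=e_\rho$ the last constraint concerns the point $\omega(1,e_\rho,e_\rho e_\rho^T)$, which lies in $\mathcal O_{n+1}$ by (4).

Now take any solution. The factors $j-\rho+\omega$ are nonzero, so $\nu\ne0$ and $t=\sum_j\nu_j>0$. Let $v=\nu/t$, let $v'$ be $v$ with entry $\rho$ deleted, and put $\sigma=\sum_{j\ne\rho}v_j=1-v_\rho$. Deleting row and column $\rho$ in (4) gives

$$\|v'\|=\|\operatorname{Diag}v'\|\le\|v'\|^2+\sqrt{n+1}\,(1-\|v\|^2)\le\sqrt{n+1}\,(1-v_\rho^2)\le2\sqrt{n+1}\,\sigma.$$

Hence $\sum_{j\ne\rho}|v_j|\le2(n+1)\sigma$. For $j\ne\rho$ we have $|j-\rho+\omega|\ge1/2$, so $|\lambda_j|\le2t|v_j|$. Therefore

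$$\sum_jj\lambda_j-\rho=\sum_{j\ne\rho}(\nu_j-\omega\lambda_j)\ge t\sigma-8\gamma(n+1)\,t\sigma=0.\qquad∎$$

### 4.4. The complexity of the new dual

Fix an integer $N\ge0$. Take the squaring system of length $N+n+3$, with the linear expressions $a_i$ from (9), and abbreviate

$$\tau=a_N,\qquad\varepsilon=a_{N+n+1},\qquad\alpha=a_{N+1}+a_{N+n+2}.$$

The dual $(\mathrm D_N)$ minimizes $C\bullet(X+Z)$ subject to the constraints below. The variables $X,S,H$ are symmetric of order $n$, and $V,T,Z,F_j,G_j$ are square of order $n$. The indices run over $1\le i\le m$ and $0\le j\le n$. The last column lists the rank of the cone used.

$$\begin{array}{llc}
\text{(a)}&\text{the squaring system of length }N+n+3&3\\[4pt]
\text{(b)}&S=\varepsilon I+u_0C+\sum_iu_iA_i,\quad C\bullet H=0,\quad A_i\bullet H=0&0\\[4pt]
\text{(c)}&\big[\ n-\operatorname{Tr}S=\varepsilon\operatorname{Tr}H,\quad\lambda_jI-F_j=\tau G_j\ \text{ for all }j\ \big]_{\alpha,\,(\tau,\varepsilon)}&3\\[4pt]
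\text{(d)}&\left(\begin{pmatrix}S&I\\I&I+H\end{pmatrix},\ \begin{pmatrix}F_0&\cdots&F_n\\G_0&\cdots&G_n\end{pmatrix},\ t'\right)\in\mathcal S_{2n,\,n(n+1)}&2n+1\\[10pt]
\text{(e)}&\sum_j\lambda_j=1,\quad r=\sum_jj\lambda_j,\quad\nu_j=(j+\gamma)\lambda_j-\operatorname{Tr}F_j&0\\[4pt]
\text{(f)}&\big(\sum_j\nu_j,\ \nu,\ \operatorname{Diag}\nu\big)\in\mathcal O_{n+1}&3\\[4pt]
\text{(g)}&\big(y_0C+\sum_iy_iA_i,\ I-V,\ t\big)\in\mathcal S_{n,n}&n+1\\[4pt]
\text{(h)}&[\,Z=VT\,]_{n-r,\ \operatorname{vec}V}&3\\[4pt]
\text{(i)}&A_i\bullet(X+Z)=b_i,\quad X\in\mathbb S^n_+&n
\end{array}$$

The data appear only in the objective and in (b), (g) and (i), and they appear linearly. All other coefficients are rational numbers that depend only on $n$ and $N$. The vector $b$ enters only the right-hand side.

**Theorem 4.5.** *Problem $(\mathrm D_N)$ is a conic problem over a homogeneous cone with complexity parameter $4n+14$.*

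1. *For all real $A_1,\dots,A_m,C$ there is an $N_0$ such that $(\mathrm D_N)$ is a gap-free dual of* (P) *for every $N\ge N_0$ and every $b\in\mathbb R^m$.*
2. *If the entries of $A_1,\dots,A_m,C$ are integers of at most $\ell$ bits, then $N_0=c(n^2+m)+\lceil\log_2\ell\rceil$ suffices. Hence for rational data a gap-free dual with complexity parameter $4n+14$ can be written down in polynomial time.*

*Proof.* The listed ranks add up to $4n+14$, so the first assertion follows from Theorem 3.1.

Let $N\ge N_0$, with $N_0$ from Lemma 4.3. We claim that the matrices $Z$ occurring in solutions of (a)–(h) are exactly those with $\mathcal R(Z)\subseteq R^\perp$.

By Lemma 3.3 and (9), constraint (a) has a unique solution, and at this solution

$$0<\tau\le2^{-2^N},\qquad\varepsilon=\tau^{2^{n+1}},\qquad\alpha=\tau^2+\varepsilon^2.$$

By Lemma 3.2, constraint (c) is therefore equivalent to the equations inside the brackets.

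By (2) and Lemma 4.2, constraints (b)–(d) can then be satisfied exactly when

$$S=S(\varepsilon),\qquad H=S^{-1}-I,\qquad F_j=SG_j,\qquad(S+\tau I)G_j=\lambda_jI.$$

These equations are solvable for every $\lambda$, and they give $\operatorname{Tr}F_j=\varphi(\tau)\lambda_j$.

Lemma 4.3 gives $|\varphi(\tau)-\rho|<\gamma$. Thus (e) and (f) form the system of Lemma 4.4. They force $r\ge\rho$, and they allow $r=\rho$. Since (g) and (h) are the constraints (10), the claim follows from Lemma 4.1.

Consequently $(\mathrm D_N)$ and (1) have the same feasible pairs $(X,Z)$ and the same objective. By Lemma 2.1, $(\mathrm D_N)$ is a gap-free dual.

Rational data can be scaled to integers of polynomial length without changing $\mathcal L$. For $N=N_0$ the cone has dimension $O\big((n^2+m+\log\ell)^6\big)$, and every coefficient has polynomial length. So the construction takes polynomial time. ∎

The same constraints give an exact Farkas lemma.

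**Corollary 4.6.** *Let $N\ge N_0$. Then* (P) *is infeasible if and only if* (a)–(i) *with $b=0$ have a solution satisfying $C\bullet(X+Z)=-1$.*

*Proof.* The claim in the preceding proof did not use the feasibility of (P). Apply Lemma 2.1 to

$$\max\Big\{y_0:\ y_0C-\sum_iy_iA_i\succeq0\Big\}.$$

This problem is feasible and has the same subspace $\mathcal L$. Its value is $0$ if (P) is infeasible, and $+\infty$ otherwise. Its dual equations are $A_i\bullet(X+Z)=0$ and $C\bullet(X+Z)=-1$. ∎

## 5. Conclusions

Consider gap-free duals that are constructed in polynomial time from rational data and contain $b$ only in the right-hand side. The lowest worst-case complexity parameter of such a dual lies between $n$ and $4n+14$. In this setting the question of Pólik and Terlaky is therefore settled up to a constant factor, and the answer does not depend on the number of regularization steps.

This is a result about the complexity parameter, and it does not yield a faster algorithm. Problem $(\mathrm D_N)$ has large dimension, it has no strictly feasible solution, and some of its variables are doubly exponentially small. Theorem 3.4 shows that even a parameter of three is compatible with PosSLP-hardness.

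Two questions remain open. The first is the best constant in front of $n$. The second concerns real data, where we have no bound on $N_0$ in terms of $n$ and $m$ alone, and where even weak duality is not guaranteed for $N<N_0$. We do not know whether one formulation of polynomial size and parameter $O(n)$ can serve all real instances.
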